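\documentclass[a4paper,UKenglish]{lipics-v2021}
\usepackage{stmaryrd}

\title{Exact Model Checking of Quality in Hyperproperties}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Logic and verification}
\keywords{Hyperlogics, Discounting, Quantitative verification, Decidability}
\hideLIPIcs
\nolinenumbers

\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb N}
\newcommand{\K}{\mathcal K}
\newcommand{\funs}{\mathcal F}
\newcommand{\disc}{\mathcal D}
\newcommand{\AP}{\mathrm{AP}}
\newcommand{\Htemp}{\mathrm{HyperLTL}_{\mathrm{temp}}}
\newcommand{\Hprop}{\mathrm{HyperLTL}_{\mathrm{prop}}}
\newcommand{\HFD}{\mathrm{HyperLTL}[\funs,\disc]}
\newcommand{\val}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\X}{\mathbf X}
\DeclareMathOperator{\F}{\mathbf F}
\DeclareMathOperator{\G}{\mathbf G}
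\newcommand{\U}{\mathbin{\mathbf U}}
\newcommand{\R}{\mathbin{\mathbf R}}
\newcommand{\true}{\mathrm{true}}
\newcommand{\false}{\mathrm{false}}
\newcommand{\col}{\mathsf{col}}
\newcommand{\same}{\mathrm{same}}
\newcommand{\cmp}{\mathsf{cmp}}
\newcommand{\eq}{\mathsf{eq}}
\newcommand{\cnt}{\mathsf{cnt}}
\newcommand{\nx}{\mathsf{next}}
\newcommand{\state}{\mathsf{state}}
\newcommand{\step}{\mathsf{step}}
\newcommand{\scal}[1]{\triangledown_{\!#1}}

\begin{document}
\maketitle

\begin{abstract}
Graepler, Monmege and Talbot extended HyperLTL with discounted temporal operators, so that a hyperproperty takes a value in $[0,1]$ on a system. They showed how to compare this value with a threshold under the promise that the two differ, and left the exact problem open. We remove the promise: for computable discounting sequences and arbitrary quantifier prefixes, the value itself is computable. We then determine which semialgebraic connectives can be added to the logic. Exact model checking is decidable for all computable discounting sequences if and only if every connective is continuous and has at most one non-zero partial derivative wherever it is continuously differentiable. The promise problem, for algorithms that always terminate, has the same boundary. Approximate model checking is decidable for all such sequences and all precisions if and only if every connective is continuous.
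\end{abstract}

\section{Introduction}

Many security requirements compare several executions of a system. Such requirements are called hyperproperties~\cite{CS10}. The logic HyperLTL expresses them by placing trace quantifiers in front of an LTL formula, and its model checking problem is decidable~\cite{CFKMRS14,FRS15}. A standard example is \emph{non-inference}~\cite{McLean94}: each execution should look, to a public observer, like some execution in which the secrets are replaced by dummy values. Let $\mathrm{dummy}(\pi')$ say that the current secrets of $\pi'$ are dummy, and let $\same(\pi,\pi')$ say that the two traces currently agree on public data. Non-inference then reads
\[
\forall\pi\,\exists\pi'\quad \G\mathrm{dummy}(\pi')\land\G\same(\pi,\pi').
\]

A system that violates this formula may still be acceptable, for instance if discrepancies appear late and do not last. Almagor, Boker and Kupferman~\cite{ABK14,ABK16} introduced two ways of grading LTL specifications by values in $[0,1]$. \emph{Propositional quality} adds connectives $f\colon[0,1]^k\to[0,1]$, such as averages. \emph{Temporal quality} adds operators that multiply what happens $j$ steps ahead by the term $\eta_j$ of a sequence decreasing to $0$. Graepler, Monmege and Talbot~\cite{GMT26} carried both over to hyperproperties, obtaining the logics $\Hprop$ and $\Htemp$. The relaxed requirement above is the $\Htemp$ formula
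\begin{equation}\label{eq:ni}
\forall\pi\,\exists\pi'\quad \G\mathrm{dummy}(\pi')\land\G_\eta\same(\pi,\pi')\land\G\F_\eta\same(\pi,\pi').
\end{equation}

Model checking now asks whether the value of a formula on a system is at least a threshold $v$. In~\cite{GMT26}, this is solved for $\Hprop$. For $\Htemp$, it is solved approximately, and under the promise that the value is not $v$. Exact algorithms are given for fragments that restrict either the polarity of discounted operators or quantifier alternation, and formula~\eqref{eq:ni} lies in none of them. That article ends with three questions on these logics. Is exact model checking of $\Htemp$ decidable? Can the unary quality operators of~\cite{ABK16} be added to it? Is the promise problem decidable when the two kinds of quality are combined?

For a single trace, some connectives are already understood. Adding multiplication by a constant to discounted LTL preserves decidability, whereas adding the average does not~\cite{ABK14,ABK16}. Nakagawa and Hasuo~\cite{NH} showed that optimal values can still be approximated when the connectives are monotone and continuous.

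We answer the three questions by classifying all finite sets of \emph{semialgebraic} connectives, that is, connectives definable by polynomial inequalities. Call a connective \emph{axial} if it is continuous and its gradient is parallel to a coordinate axis wherever the connective is continuously differentiable. Minimum, maximum and all continuous unary connectives are axial. Our main result, Theorem~\ref{thm:main}, is summarised in the following table.
\begin{center}
\begin{tabular}{l|ccc}
connectives & exact & promise & approximate\\\hline
all axial & decidable & decidable & decidable\\
all continuous, not all axial & undecidable & undecidable & decidable\\
not all continuous & undecidable & undecidable & undecidable
\end{tabular}
\end{center}
The decidability results hold for all computable discounting sequences. The undecidability results use finitely many sequences $(\alpha2^{-j})_j$, whose algebraic factors $\alpha$ depend on the connectives. A promise algorithm is required to give some answer on every input. If it may diverge when the promise fails, the second column becomes the third (Corollary~\ref{cor:partial}).

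Section~\ref{sec:logic} defines the logic and shows that the sets $\{f\ge v\}$ and $\{f\le v\}$ are finite unions of boxes when $f$ is axial. Section~\ref{sec:axial} proves the first row, which covers the whole of $\Htemp$. It also shows that the value is computable, and that for a fixed formula and threshold the space needed is within the usual bound for Boolean HyperLTL. Section~\ref{sec:other} proves the other two rows.

Several of our tools come from earlier work. Unfolding a discounted operator up to a horizon fixed by the threshold is due to~\cite{ABK14}, as is the use of discounting to compare the counters of a machine. When there is no horizon, we use the alternating-colour technique of Kupferman, Piterman and Vardi~\cite{KPV09}. We compare quantities only up to an equivalence that mirrors the one of regular cost functions~\cite{Col09}, and our colourings play the role of the clocks of Colcombet, Kuperberg and Lombardy~\cite{CKL10}. The last row rests on the undecidability of monadic second-order logic with an unboundedness predicate~\cite{BPT16,BDGPS20}.

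\section{Preliminaries}

\subparagraph*{Numbers and semialgebraic functions}
We write $x^+$ for $\max(x,0)$. All weights, thresholds and discounts are real algebraic numbers, given exactly; this includes the rational setting. A set is \emph{semialgebraic} if it is first-order definable in $(\mathbb R,+,\times,<)$ with algebraic parameters. A function is semialgebraic if its graph is. We use the following standard facts~\cite{BCR98}, the last three of which also hold with arbitrary real parameters.
\begin{description}
\item[(R1)] The first-order theory of the reals is decidable. Every non-empty semialgebraic set has a point with algebraic coordinates. In particular, a semialgebraic function takes computable algebraic values at algebraic points.
\item[(R2)] A semialgebraic set has finitely many connected components. A semialgebraic function on $(0,1)^k$ is analytic outside the zero set of some non-zero polynomial.
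\item[(R3)] A semialgebraic function $u$ on an interval satisfies $P(t,u(t))\equiv0$ for some non-zero polynomial $P$. If $u$ is bounded, it has one-sided limits. If $u$ is positive on $(0,1)$, then $u(t)\ge t^L$ for some $L\in\N$ and all small $t>0$.
\item[(R4)] (Curve selection.) If $a$ lies in the closure of a semialgebraic set $O\subseteq\mathbb R^k$, there is an analytic semialgebraic map $\gamma\colon(-1,1)\to\mathbb R^k$ with $\gamma(0)=a$ and $\gamma((0,1))\subseteq O$.
\end{description}

\subparagraph*{Kripke structures}
Fix a finite set $\AP$ of atomic propositions. A \emph{Kripke structure} $\K$ has a finite set of states, a non-empty set of initial states and a total transition relation. Each state has a label in $\mathbb W^{\AP}$, for a finite set of weights $\mathbb W\subset[0,1]$. The structure is \emph{Boolean} if $\mathbb W=\{0,1\}$. A \emph{trace} is a word of $(\mathbb W^{\AP})^\omega$, and $\mathbb T(\K)$ is the set of traces that label infinite paths from initial states.

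\subparagraph*{B\"uchi automata}
Every LTL formula translates into a non-deterministic B\"uchi automaton (NBA). NBAs are effectively closed under intersection, projection and complement. The complement has exponential size, and its states and transitions can be generated on the fly in polynomial space. Non-emptiness is in NLOGSPACE, and an NBA with a non-empty language accepts a \emph{lasso}, that is, a word $uw^\omega$. See for instance~\cite{SVW87}.

\section{Propositional and temporal quality for HyperLTL}\label{sec:logic}

\subsection{Definitions and examples}

A \emph{connective} is a semialgebraic function $f\colon[0,1]^k\to[0,1]$, with $k\ge0$. A \emph{discounting sequence} is a strictly decreasing sequence $\eta$ in $(0,1]$ that tends to $0$ and for which $j\mapsto\eta_j$ is computable.

\begin{definition}
Let $\funs$ be a finite set of connectives and $\disc$ a finite set of discounting sequences. The formulas of $\HFD$ are given by
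\begin{align*}
\psi&::=\exists\pi\,\psi\mid\forall\pi\,\psi\mid\phi\\
\phi&::=\true\mid\false\mid p_\pi\mid\lnot\phi\mid\phi\lor\phi\mid f(\phi,\dots,\phi)\mid\X\phi\mid\phi\U\phi\mid\phi\U_\eta\phi
\end{align*}
where $\pi$ is a trace variable, $p\in\AP$, $f\in\funs$ and $\eta\in\disc$.
\end{definition}

A quantifier-free formula $\phi$ has a value at each pair $(\Pi,i)$, where $\Pi$ assigns traces to the variables and $i\in\N$. We write it $\phi(i)$, leaving $\Pi$ implicit. The value $p_\pi(i)$ is the weight of $p$ at position $i$ of $\Pi(\pi)$. The symbols $\true$, $\false$, $\lnot$, $\lor$ and $f$ are read as $1$, $0$, $x\mapsto1-x$, $\max$ and $f$. Finally, $(\X\phi)(i)=\phi(i+1)$ and
\begin{align}
(\phi_1\U\phi_2)(i)&=\sup_{j\ge0}\ \min\Big(\phi_2(i+j),\ \min_{l<j}\phi_1(i+l)\Big),\notag\\
(\phi_1\U_\eta\phi_2)(i)&=\sup_{j\ge0}\ \min\Big(\eta_j\,\phi_2(i+j),\ \min_{l<j}\eta_l\,\phi_1(i+l)\Big).\label{eq:until}
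\end{align}
The value $\val\psi_\K$ of a closed formula $\psi=Q_1\pi_1\cdots Q_n\pi_n\,\phi$ is obtained from $\phi(0)$ by reading $\exists$ as a supremum and $\forall$ as an infimum over $\mathbb T(\K)$. We use $\land$, $\to$, $\F$ and $\G$ as usual, and we let $\phi_1\R\phi_2=\lnot(\lnot\phi_1\U\lnot\phi_2)$, $\F_\eta\phi=\true\U_\eta\phi$ and $\G_\eta\phi=\lnot\F_\eta\lnot\phi$. The logic $\Htemp$ is the case $\funs=\emptyset$, and $\Hprop$ corresponds to $\disc=\emptyset$.

\begin{definition}
Given $\K$, a closed formula $\psi$ and a threshold $v\in[0,1]$, we consider three problems. In each of them the algorithm must terminate on every input.
\begin{itemize}
\item \emph{Exact model checking}: decide whether $\val\psi_\K\ge v$.
\item \emph{Promise model checking}: answer yes if $\val\psi_\K>v$ and no if $\val\psi_\K<v$.
\item \emph{Approximate model checking} with rational precision $\Delta>0$: answer yes if $\val\psi_\K\ge v+\Delta$ and no if $\val\psi_\K\le v-\Delta$.
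\end{itemize}
\end{definition}

An algorithm for one of these problems also solves the next. Pushing a negation through the quantifiers gives a formula of value $1-\val\psi_\K$, so the comparison $\val\psi_\K\le v$ is also an instance of exact model checking.

\begin{example}\label{ex:tau}
The following formula is taken from~\cite{GMT26}:
\[
\tau_\pi=\G\F_\eta p_\pi\lor\F\G\lnot p_\pi .
\]
On a Boolean trace, its value is $0$ exactly when $p$ occurs infinitely often with unbounded gaps. Let $\K_{\mathrm{all}}$ be the two-state structure that generates every Boolean trace over $\{p\}$. Then $\forall\pi\,\tau_\pi$ has value $0$ on $\K_{\mathrm{all}}$, although $\tau_\pi$ is positive on every lasso. This is the obstacle that limits the automata of~\cite{GMT26} to the promise problem.
\end{example}

\begin{definition}
A connective $f\colon[0,1]^k\to[0,1]$ is \emph{axial} if it is continuous and, at every point of $(0,1)^k$ near which $f$ is continuously differentiable, at most one partial derivative of $f$ is non-zero.
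\end{definition}

\begin{example}
Constants, $\min$, $\max$, the median of three values and $\min(x^2,\sqrt y)$ are axial. So is every continuous unary connective, monotone or not. This includes the affine maps used in~\cite{ABK16} to express competence, necessity and confidence. The average $x\oplus y=(x+y)/2$, the product $xy$ and the distance $|x-y|$ are continuous but not axial. For $r\in[0,1)$, the connective $\mathrm{threshold}_{>r}$ of~\cite{GMT26}, which is the indicator function of $(r,1]$, is discontinuous.
\end{example}

\begin{theorem}\label{thm:main}
Let $\funs$ be a finite set of semialgebraic connectives.
\begin{enumerate}
\item Suppose that all members of $\funs$ are axial. Then, for every $\disc$, the value $\val\psi_\K$ of a closed $\HFD$ formula is an algebraic number computable from $\psi$ and $\K$. In particular, exact model checking is decidable.
\item Suppose that all members of $\funs$ are continuous and one is not axial. Then approximate model checking is decidable for every $\disc$ and every precision. However, there is a finite set $\disc$ of sequences $(\alpha2^{-j})_j$, with $\alpha$ rational, for which promise model checking is undecidable and exact model checking is $\Pi^0_1$-complete. This holds already for Boolean structures and formulas with one quantifier.
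\item Suppose that a member of $\funs$ is discontinuous. Then there are a finite set $\disc$ of sequences $(\alpha2^{-j})_j$, with $\alpha$ algebraic, and a precision $\Delta>0$ for which approximate model checking is undecidable. This holds already for the structure $\K_{\mathrm{all}}$ and the threshold $1/2$.
\end{enumerate}
\end{theorem}

Continuity and axiality are first-order properties, so by (R1) one can decide which case applies.

\subsection{A finite-box property}

A \emph{box} is a product of closed intervals, possibly reduced to points. Apart from continuity, the next lemma is all that the algorithm needs to know about axial connectives.

\begin{lemma}\label{lem:box}
Let $f$ be axial and let $v$ be algebraic. Each of the sets $\{f\ge v\}$ and $\{f\le v\}$ is a finite union of boxes with algebraic endpoints, and such boxes can be computed from $f$ and $v$.
\end{lemma}
\begin{proof}
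We may assume $k\ge1$. By (R2), there are finitely many connected open sets $O_1,\dots,O_m$, whose union is dense in $[0,1]^k$, on which $f$ is analytic. We use repeatedly that if a product of analytic functions vanishes on a connected open set, then so does one of its factors.

On $O_l$, the product of any two distinct partial derivatives of $f$ vanishes. Hence there is an index $i_l$ such that all partial derivatives other than the $i_l$-th vanish on $O_l$. On a small cube inside $O_l$, we thus have $f(x)=u(x_{i_l})$ for an analytic semialgebraic function $u$. By (R3), a non-zero real polynomial $P_l(X,Y)$ vanishes on the graph of $u$. We may take it irreducible, and it has positive degree in $Y$. The identity $P_l(x_{i_l},f(x))=0$ extends to $O_l$ by analyticity, and to its closure by continuity. Therefore the closed sets
\[
C_l=\{x\in[0,1]^k\mid P_l(x_{i_l},f(x))=0\}
\]
cover $[0,1]^k$.

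If $P_l(X,v)$ is the zero polynomial, then $P_l$ is a scalar multiple of $Y-v$, by irreducibility. Let $S$ be the finite set consisting of $0$, $1$ and the roots in $[0,1]$ of all the other polynomials $P_l(X,v)$. A \emph{face} is a product of $k$ sets, each of which is a point of $S$ or a component of $[0,1]\setminus S$. We claim that $f-v$ has constant sign on each face $E$.

Let $x\in E$ satisfy $f(x)=v$, and let $x'\in E$ be close to $x$. As the sets $C_l$ are closed and finite in number, some $C_l$ contains both $x$ and $x'$. If $P_l$ is a multiple of $Y-v$, then $f(x')=v$. Otherwise $x_{i_l}\in S$, so $x'_{i_l}=x_{i_l}$, and $f(x')$ is a root of $P_l(x_{i_l},Y)$. This polynomial is non-zero, since $P_l$ is irreducible and involves $Y$. Its roots are thus isolated, and continuity gives $f(x')=v$ when $x'$ is close enough. So $\{f=v\}$ is relatively open in $E$. The sets $\{f>v\}$ and $\{f<v\}$ are open too, and $E$ is connected, which proves the claim.

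The set $\{f\ge v\}$ is therefore a union of faces. Being closed, it is the union of their closures, which are boxes. For a given number of boxes, the tuples of endpoints that describe $\{f\ge v\}$ form a semialgebraic set. By (R1), algebraic endpoints exist and can be found by enumeration. The same argument applies to $\{f\le v\}$.
\end{proof}

\section{Model checking with axial connectives}\label{sec:axial}

In this section, all connectives are axial. By Example~\ref{ex:tau}, the set of traces on which $\phi\ge v$ need not be $\omega$-regular. We describe instead when the shortfall $(v-\phi)^+$ is \emph{small}. The degree of smallness is set by one extra word, which is the same for all traces. This uniformity lets the description pass through suprema and infima, whether or not they are attained.

\subsection{Tests for small values}

A \emph{colouring} is a word $c\in\{0,1\}^\omega$ in which both letters occur infinitely often. Its \emph{blocks} are its maximal constant factors. Following~\cite{KPV09}, we call $c$ \emph{$N$-spaced} if all blocks have length at least $N$, and \emph{$M$-bounded} if all blocks have length at most $M$.

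A \emph{test} is an ordinary Boolean LTL formula whose atoms are comparisons $p_\pi\ge w$ or $p_\pi\le w$, with $w$ algebraic, and a fresh proposition $\col$. It is evaluated on triples $(\Pi,c,i)$, where $\col$ holds if $c[i]=1$. We fix a finite set of weights $\mathbb W$. Below, $g$ and $h$ map pairs $(\Pi,i)$ to $[0,1]$.

\begin{definition}\label{def:detect}
A test $\theta$ \emph{detects} $g$ if the following two conditions hold.
\begin{description}
\item[(S)] For every $\eps>0$ there is $N$ such that, for all $N$-spaced $c$ and all $(\Pi,i)$,
\[(\Pi,c,i)\models\theta\quad\text{implies}\quad g(\Pi,i)\le\eps.\]
\item[(C)] For every $M$ there is $\eps>0$ such that, for all $M$-bounded $c$ and all $(\Pi,i)$,
\[g(\Pi,i)<\eps\quad\text{implies}\quad(\Pi,c,i)\models\theta.\]
\end{description}
We write $g\approx h$ if for every $\eps>0$ there is $\delta>0$ such that, at every pair $(\Pi,i)$, $g\le\delta$ implies $h\le\eps$, and $h\le\delta$ implies $g\le\eps$.
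\end{definition}

\begin{lemma}\label{lem:closure}
If $\theta$ detects $g$ and $g\approx h$, then $\theta$ detects $h$. If $\theta_1$ and $\theta_2$ detect $g_1$ and $g_2$, then $\theta_1\land\theta_2$, $\theta_1\lor\theta_2$ and $\X\theta_1$ detect $\max(g_1,g_2)$, $\min(g_1,g_2)$ and $i\mapsto g_1(i+1)$ respectively. Moreover, $\theta_1\U\theta_2$ and $\theta_1\R\theta_2$ detect respectively
\[
i\mapsto\inf_{j\ge0}\max\Big(g_2(i+j),\max_{l<j}g_1(i+l)\Big)
\quad\text{and}\quad
i\mapsto\sup_{j\ge0}\min\Big(g_2(i+j),\min_{l<j}g_1(i+l)\Big).
\]
\end{lemma}
\begin{proof}
Suppose $g\approx h$. To get (S) for $h$ and $\eps$, apply (S) for $g$ to the corresponding $\delta$. To get (C) for $h$ and $M$, take the $\eps$ given by (C) for $g$, and use the $\delta$ corresponding to $\eps/2$.

For the other statements, take the larger of the two numbers $N$ and the smaller of the two numbers $\eps$. Each function is built from values of $g_1$ and $g_2$ by suprema and infima. The truth value of the corresponding test is built from $\theta_1$ and $\theta_2$ in the same way, with ``for all'' in place of a supremum and ``there exists'' in place of an infimum. Condition (S) is preserved because a supremum is at most $\eps$ when all its terms are, and an infimum is at most $\eps$ when one term is. Condition (C) is preserved because a supremum less than $\eps$ has all its terms less than $\eps$, and an infimum less than $\eps$ has one such term.
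\end{proof}

\begin{proposition}\label{prop:tests}
From a quantifier-free formula $\phi$ with axial connectives and an algebraic $v\in[0,1]$, one can compute a test $[\phi\ge v]$ that detects $(v-\phi)^+$ and a test $[\phi\le v]$ that detects $(\phi-v)^+$.
\end{proposition}
\begin{proof}
We use induction on $\phi$, for all thresholds at once, and apply Lemma~\ref{lem:closure} throughout.

\subparagraph*{Atoms and constants}
For $p_\pi$, take the atoms $p_\pi\ge v$ and $p_\pi\le v$. For a constant, take $\true$ or $\false$ according to the comparison. In each case, the function to be detected has finitely many values and vanishes exactly where the test holds. This gives (S) and (C).

\subparagraph*{Operators of LTL}
We let
\begin{align*}
[\lnot\phi_1\ge v]&=[\phi_1\le1-v], & [\lnot\phi_1\le v]&=[\phi_1\ge1-v],\\
[\phi_1\lor\phi_2\ge v]&=[\phi_1\ge v]\lor[\phi_2\ge v], & [\phi_1\lor\phi_2\le v]&=[\phi_1\le v]\land[\phi_2\le v],\\
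[\X\phi_1\ge v]&=\X[\phi_1\ge v], & [\X\phi_1\le v]&=\X[\phi_1\le v],\\
[\phi_1\U\phi_2\ge v]&=[\phi_1\ge v]\U[\phi_2\ge v], & [\phi_1\U\phi_2\le v]&=[\phi_1\le v]\R[\phi_2\le v].
\end{align*}
These are correct because $x\mapsto(x-v)^+$ commutes with suprema and infima, while $x\mapsto(v-x)^+$ exchanges them.

\subparagraph*{Connectives}
Let $\phi=f(\phi_1,\dots,\phi_k)$. If $\{f\ge v\}$ is empty, then $v-f$ has a positive minimum on $[0,1]^k$, and we take $[\phi\ge v]=\false$. Otherwise, Lemma~\ref{lem:box} gives $\{f\ge v\}=\bigcup_l\prod_j[r_{lj},s_{lj}]$. The two functions
\[
x\mapsto(v-f(x))^+\qquad\text{and}\qquad x\mapsto\min_l\max_j\max\big((r_{lj}-x_j)^+,(x_j-s_{lj})^+\big)
\]
are continuous on $[0,1]^k$ and have the same zeros. By compactness, each is bounded away from $0$ on the set where the other is at least $\eps$. Substituting $\phi_j$ for $x_j$ thus gives two functions related by $\approx$, and we can take
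\[
[\phi\ge v]=\bigvee_l\bigwedge_j\big([\phi_j\ge r_{lj}]\land[\phi_j\le s_{lj}]\big).
\]
The test $[\phi\le v]$ is obtained in the same way from $\{f\le v\}$.

\subparagraph*{Discounted until with $v>0$}
Let $\phi=\phi_1\U_\eta\phi_2$, and let $T_j$ be the term of index $j$ in the supremum~\eqref{eq:until}. Compute the least $H$ with $\eta_H<v$. For $j\ge H$ we have $T_j\le\eta_H<v$. If $H=0$, take $[\phi\ge v]=\false$ and $[\phi\le v]=\true$.

Otherwise, $(\phi-v)^+=\max_{j<H}(T_j-v)^+$. Also $(v-\phi)^+\approx\min_{j<H}(v-T_j)^+$, since these two functions are equal as soon as one of them is less than $v-\eta_H$. For $j<H$ we have $v/\eta_j\le1$ and $v-\eta_jx=\eta_j(v/\eta_j-x)$, and multiplying a function by a positive constant preserves $\approx$. We can therefore take
\begin{align*}
[\phi\ge v]&=\bigvee_{j<H}\Big(\X^j[\phi_2\ge v/\eta_j]\land\bigwedge_{l<j}\X^l[\phi_1\ge v/\eta_l]\Big),\\
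[\phi\le v]&=\bigwedge_{j<H}\Big(\X^j[\phi_2\le v/\eta_j]\lor\bigvee_{l<j}\X^l[\phi_1\le v/\eta_l]\Big).
\end{align*}

\subparagraph*{Discounted until with $v=0$}
Take $[\phi\ge0]=\true$. The test $[\phi\le0]$ is the only one that introduces the colouring. Define
\[
\theta\U_\col\theta'=\big((\col\land\theta)\U((\lnot\col\land\theta)\U\theta')\big)\lor\big((\lnot\col\land\theta)\U((\col\land\theta)\U\theta')\big).
\]
Given $c$ and $i$, say that $j\in\N$ is \emph{near} if the word $c[i]\cdots c[i+j-1]$ changes colour at most once. Then $\theta\U_\col\theta'$ holds at $i$ if and only if there is a near $j$ such that $\theta'$ holds at $i+j$ and $\theta$ holds at $i+l$ for all $l<j$. If $c$ is $N$-spaced, every $j\le N$ is near. If $c$ is $M$-bounded, every near $j$ is at most $2M$. We let
\[
[\phi\le0]=\lnot\big(\lnot[\phi_1\le0]\ \U_\col\ \lnot[\phi_2\le0]\big).
\]

For (S), given $\eps$, choose $N$ with $\eta_N\le\eps$ that is large enough for both $[\phi_1\le0]$ and $[\phi_2\le0]$. Suppose that $c$ is $N$-spaced and that $[\phi\le0]$ holds at $i$. For each $j\le N$, either $[\phi_2\le0]$ holds at $i+j$, or $[\phi_1\le0]$ holds at $i+l$ for some $l<j$. Hence $T_j\le\eps$. For $j>N$ we have $T_j\le\eta_j\le\eps$. Thus $\phi(i)\le\eps$.

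For (C), given $M$, choose $\eps_0>0$ small enough for both tests. Suppose that $c$ is $M$-bounded and that $[\phi\le0]$ fails at $i$. Then, for some $j\le2M$, we have $\phi_2(i+j)\ge\eps_0$ and $\phi_1(i+l)\ge\eps_0$ for all $l<j$. Thus $\phi(i)\ge T_j\ge\eta_{2M}\eps_0$, and (C) holds with $\eps=\eta_{2M}\eps_0$.
\end{proof}

\subsection{The exact model checking problem}

Fix a structure $\K$, a closed formula $\psi=Q_1\pi_1\cdots Q_n\pi_n\,\phi$ and a threshold $v$. For a property $P$ of assignments, write $\bar Q\,P$ for the Boolean statement
\[
Q_1t_1\in\mathbb T(\K)\ \cdots\ Q_nt_n\in\mathbb T(\K):\quad \Pi=[\pi_1\mapsto t_1,\dots,\pi_n\mapsto t_n]\text{ satisfies }P.
\]
We define
\[
L=\big\{c\in\{0,1\}^\omega\ \big|\ \bar Q\,\big((\Pi,c,0)\models[\phi\ge v]\big)\big\}.
\]
An NBA for $L$ is obtained as for Boolean HyperLTL~\cite{CFKMRS14}. Start from an NBA for the test. Remove an existential quantifier by intersecting the corresponding component with $\mathbb T(\K)$ and projecting it away, and treat a universal quantifier as $\lnot\exists\lnot$.

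\begin{lemma}\label{lem:L}
\begin{enumerate}
\item If $\val\psi_\K\ge v$, then $L$ contains every $M$-bounded colouring, for every $M$.
\item If $\val\psi_\K<v$, then there is $N$ such that $L$ contains no $N$-spaced colouring.
\end{enumerate}
\end{lemma}
\begin{proof}
For every real $r$, an induction on the quantifier prefix shows that $\val\psi_\K>r$ implies $\bar Q\,(\phi(0)>r)$, and that $\bar Q\,(\phi(0)\ge r)$ implies $\val\psi_\K\ge r$. Moreover, $\bar Q\,P$ is monotone in $P$.

For the first item, let $c$ be $M$-bounded and take $\eps$ from (C). Since $\val\psi_\K>v-\eps$, we have $\bar Q\,\big((v-\phi(0))^+<\eps\big)$. Hence $c\in L$.

For the second item, choose $\eps>0$ with $\val\psi_\K<v-\eps$ and take $N$ from (S). An $N$-spaced colouring in $L$ would give $\bar Q\,(\phi(0)\ge v-\eps)$, and thus $\val\psi_\K\ge v-\eps$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:exact}
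For formulas with axial connectives, $\val\psi_\K\ge v$ if and only if $L$ contains every colouring. Hence exact model checking is decidable, even when the axial connectives are part of the input.
\end{theorem}
\begin{proof}
If $\val\psi_\K<v$, then $L$ misses the colouring $(0^N1^N)^\omega$ for some $N$, by the second item of Lemma~\ref{lem:L}. Conversely, the colourings outside $L$ form an $\omega$-regular language. If it is non-empty, it contains a lasso. A colouring that is a lasso is $M$-bounded for some $M$, so $\val\psi_\K<v$ by the first item. All the constructions are effective, and the criterion is an emptiness test.
\end{proof}

\begin{example}
We return to Example~\ref{ex:tau}. To check that $\forall\pi\,\tau_\pi$ has value at most $0$ on $\K_{\mathrm{all}}$, we check that $\exists\pi\,\lnot\tau_\pi$ has value at least $1$. On Boolean traces, the test is equivalent to $\F\lnot(\true\U_\col p_\pi)\land\G\F p_\pi$. Given any colouring, it is satisfied by the trace in which $p$ is false during the first three blocks and true afterwards. The algorithm thus answers yes, as it should.
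\end{example}

Quantifying over all colourings appears to add one alternation. The pumping argument of~\cite{KPV09} avoids this cost, and gives the bounds in the size of the system that are known for Boolean HyperLTL~\cite{FRS15}.

\begin{proposition}\label{prop:space}
Fix a closed formula $\psi$ with axial connectives and $d$ quantifier alternations, a threshold $v$ and a set of weights $\mathbb W$. Given $\K$, one can decide $\val\psi_\K\ge v$ in NLOGSPACE if $d=0$, in PSPACE if $d=1$, and in $(d-1)$-EXPSPACE if $d\ge2$.
\end{proposition}
\begin{proof}
The test $[\phi\ge v]$ is fixed. Start from an NBA for the test if the innermost quantifier is existential, and for its negation otherwise. Then only one complementation per alternation is needed. The result is an NBA $\mathcal B$ that recognises $L$ if $Q_1=\exists$, and the complement of $L$ if $Q_1=\forall$. We perform the last complementation and the subsequent product on the fly. The states of $\mathcal B$ are then words of $s$ bits, and its transitions can be checked in space $O(s)$. Here $s$ is logarithmic in $|\K|$ if $d=0$, and $(d-1)$-fold exponential in a polynomial in $|\K|$ otherwise.

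If $Q_1=\forall$, it suffices by Theorem~\ref{thm:exact} to check that $\mathcal B$ accepts no colouring. If $Q_1=\exists$, let $N=2^s$. We claim that $\val\psi_\K\ge v$ if and only if $\mathcal B$ accepts $(0^N1^N)^\omega$. One direction is the first item of Lemma~\ref{lem:L}. For the other, an accepting run on this word contains a loop within each block. Repeating these loops gives accepted $N'$-spaced colourings for every $N'$, so $\val\psi_\K\ge v$ by the second item.

Each check is an emptiness test for the product of $\mathcal B$ with an automaton that has $O(N)$ states. It takes non-deterministic space $O(s)$, and this class is closed under complement.
\end{proof}

\subsection{Computing the value}

\begin{lemma}\label{lem:algebraic}
If all connectives of $\psi$ are continuous, then $\val\psi_\K$ is algebraic. It is rational if, moreover, the weights and discounts are rational and the connectives map rational points to rational numbers.
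\end{lemma}
\begin{proof}
We build by induction a compact set $V(\phi)$ of algebraic (respectively, rational) numbers that contains all values of $\phi$. Let $V(p_\pi)=\mathbb W$ and $V(\X\phi)=V(\phi)$. For a connective $f$, including $\lnot$, $\lor$ and constants, let $V(f(\phi_1,\dots,\phi_k))$ be the image of $\prod_jV(\phi_j)$ under $f$. It is compact by continuity. With $V=V(\phi_1)\cup V(\phi_2)$, let
\[
V(\phi_1\U\phi_2)=V,\qquad V(\phi_1\U_\eta\phi_2)=\{0\}\cup\{\eta_jx\mid j\in\N,\ x\in V\}.
\]
The last set is compact because $\eta_j$ tends to $0$. A compact set of reals contains the supremum and the infimum of each of its non-empty subsets. This justifies the two until cases, and shows that $\val\psi_\K\in V(\phi)$ when $\phi$ is the quantifier-free part of $\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, item 1]
Enumerate the algebraic numbers $v\in[0,1]$, and test both $\val\psi_\K\ge v$ and $\val\psi_\K\le v$ by Theorem~\ref{thm:exact}. By Lemma~\ref{lem:algebraic}, some $v$ passes both tests.
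\end{proof}

\begin{corollary}
Exact model checking of $\Htemp$ is decidable for computable discounting sequences. With rational weights and discounts, the value of a closed formula is a computable rational number.
\end{corollary}

\section{Model checking with other connectives}\label{sec:other}

In the lower bounds of this section, $\eta$ is the sequence $(2^{-j})_j$. For an algebraic $\alpha\in(0,1]$, let $\scal\alpha\phi$ stand for $\false\U_{\alpha\eta}\phi$. Its value is $\alpha$ times that of $\phi$. We also let $\scal0\phi=\false$. For algebraic $b,e$ with $b\in[0,1]$ and $b+e\in[0,1]$, we define
\[
\langle b+e\,\phi\rangle=
\begin{cases}
\lnot\scal{1-b}\lnot\scal{e/(1-b)}\phi&\text{if }e>0,\\
\scal b\lnot\scal{-e/b}\phi&\text{if }e<0,\\
\scal b\true&\text{if }e=0.
\end{cases}
\]
This formula has value $b+e\,\phi(i)$ at position $i$. Each reduction below uses finitely many factors $\alpha$, which depend only on the connective under study. The corresponding sequences $\alpha\eta$, together with $\eta$, form the set $\disc$ of Theorem~\ref{thm:main}.

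\subsection{Continuous connectives}

\subparagraph*{Approximate model checking}
Every continuous connective is a uniform limit of combinations of axial ones. This extends the approximation result of~\cite{GMT26} to continuous connectives.

\begin{proposition}\label{prop:approx}
If all connectives of $\psi$ are continuous, then $\val\psi_\K$ can be computed to any given precision, whatever the discounting sequences of $\psi$.
\end{proposition}
\begin{proof}
For a connective $f$, let $\omega_f(r)=\sup\{|f(x)-f(y)|\mid\|x-y\|_\infty\le r\}$. This function is semialgebraic, hence computable by (R1), and it tends to $0$ with $r$. For $n\ge1$, let $h_b(x)=\min(1,(2-n|x-b|)^+)$ and
\[
f_n(x)=\max_{b\in\{0,1/n,\dots,1\}^k}\min\big(f(b),h_{b_1}(x_1),\dots,h_{b_k}(x_k)\big).
\]
The term of $b$ is at most $f(b)$, and it vanishes if $\|x-b\|_\infty\ge2/n$. It equals $f(b)$ if $\|x-b\|_\infty\le1/n$, which holds for some $b$. Hence $|f_n-f|\le\omega_f(2/n)$.

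Let $\psi_n$ be obtained from $\psi$ by replacing each $f$ with the expression defining $f_n$. It uses only $\lor$, $\land$, constants and continuous unary connectives, so $\val{\psi_n}_\K$ is computable by item~1 of Theorem~\ref{thm:main}. If the arguments of $f$ have error at most $r$, the result has error at most $\omega_f(r)+\omega_f(2/n)$. The other operators and the quantifiers do not increase the error. This gives a computable bound on $|\val\psi_\K-\val{\psi_n}_\K|$ that tends to $0$.
\end{proof}

\subparagraph*{Promise model checking}
Two non-zero partial derivatives allow a formula to compare two arbitrarily small quantities. We keep track of the margin of the comparison, because the promise problem requires it.

\begin{lemma}\label{lem:cmp}
Let $f$ be continuous and not axial. There are an algebraic $v$, a rational $\mu>0$ and a formula $\cmp(\phi,\phi')$, built from its two arguments with $f$, $\lnot$, $\true$ and rational scalings, with the following property. If $\phi$ and $\phi'$ have values $s$ and $t$, then
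\begin{equation}\label{eq:cmp}
\cmp(\phi,\phi')\ge v+\mu s\ \text{ if }s\ge t,\qquad\quad
\cmp(\phi,\phi')\le v-\mu t\ \text{ if }s\le t/2.
\end{equation}
\end{lemma}
\begin{proof}
On some non-empty open subset of $(0,1)^k$, the function $f$ is continuously differentiable and two of its partial derivatives, say the first two, are non-zero. Take a rational point $a$ of this set and let $v=f(a)$. Choose rationals $\beta_1,\beta_2$ with $\beta_1\partial_1f(a)\in(9,10)$ and $\beta_2\partial_2f(a)\in(-8,-6)$. For a small enough rational $\mu>0$, the function
\[
g(s,t)=f(a_1+\mu\beta_1s,\ a_2+\mu\beta_2t,\ a_3,\dots,a_k)
\]
is defined on $[0,1]^2$ and satisfies $\partial_sg\in[9\mu,10\mu]$ and $\partial_tg\in[-8\mu,-6\mu]$ there. Hence
\[
\mu(9s-8t)\le g(s,t)-v\le\mu(10s-6t).
\]
The arguments of $f$ in $g$ are expressed by formulas $\langle\cdot\rangle$, which gives a formula $\cmp$ satisfying~\eqref{eq:cmp}.
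\end{proof}

We reduce from deterministic two-counter machines~\cite{Minsky67}. Such a machine has a set of states $Q$ with an initial state $q_0$ and two halting states $q_{\mathrm{acc}}$ and $q_{\mathrm{rej}}$. A transition $(q,z,q',e_1,e_2)$ leads from $q$ to $q'$, is guarded by a Boolean combination $z$ of zero tests, and adds $e_r\in\{-1,0,1\}$ to counter $r$. No transition leaves a halting state. In every other configuration exactly one transition is enabled, and it keeps the counters non-negative. The run starts with both counters at $0$. Acceptance is $\Sigma^0_1$-complete, and no decidable set separates the machines that halt in $q_{\mathrm{acc}}$ from those that halt in $q_{\mathrm{rej}}$.

\begin{proposition}\label{prop:machine}
Suppose that $\cmp$, $v$ and $\mu$ satisfy~\eqref{eq:cmp}. From a two-counter machine one can compute a Boolean structure $\K$ and a formula $\psi=\exists\pi\,\phi$, built from LTL operators, $\F_\eta$, $\scal{1/2}$ and $\cmp$, with the following properties. If the machine accepts, then $\val\psi_\K>v$. If it does not accept, then $\val\psi_\K\le v$. If it rejects, then $\val\psi_\K<v$.
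\end{proposition}
\begin{proof}
Applying~\eqref{eq:cmp} to $(s,t)=(1,0)$ and $(0,1)$ gives $\mu\le v\le1-\mu$.

We encode a configuration $(q,m_1,m_2)$ by the \emph{segment} $q\,\mathtt a^{m_1}\#\,\mathtt b^{m_2}$. The structure $\K$ has one state for each letter of $Q\cup\{\mathtt a,\#,\mathtt b\}$, labelled by that letter alone, and its initial state is $q_0$. It has transitions from every state of $Q\cup\{\mathtt a\}$ to $\mathtt a$ and $\#$, and from $\#$ and $\mathtt b$ to every state of $Q\cup\{\mathtt b\}$. We omit the index $\pi$ and let $\state=\bigvee_{q\in Q}q$. The traces of $\K$ that satisfy
\[
\mathsf{shape}=\X\#\land\X\X\state\land\G\F\state
\]
are exactly the infinite sequences of segments that start with the initial configuration. Let
\[
\cnt_1=\X\F_\eta\lnot\mathtt a,\qquad
\cnt_2=\lnot\#\U(\#\land\X\F_\eta\lnot\mathtt b),\qquad
\nx(\chi)=\X\big(\lnot\state\U(\state\land\chi)\big).
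\]
At the start of a segment encoding $(q,m_1,m_2)$, the formula $\cnt_r$ has value $2^{-m_r}$, and $\nx(\chi)$ has the value of $\chi$ at the start of the next segment. The two zero tests are expressed by $\X\lnot\mathtt a$ and $\lnot\#\U(\#\land\X\lnot\mathtt b)$.

Let $\eq(\chi,\chi')=\cmp(\chi,\chi')\land\cmp(\chi',\chi)$. Suppose that the values $s$ and $t$ of $\chi$ and $\chi'$ are powers of $1/2$. By~\eqref{eq:cmp}, $\eq(\chi,\chi')$ is greater than $v$ if $s=t$, and at most $v-\mu\max(s,t)$ otherwise. Define
\begin{gather*}
\mathsf u_r^{0}=\eq(\cnt_r,\nx(\cnt_r)),\qquad
\mathsf u_r^{1}=\eq(\scal{1/2}\cnt_r,\nx(\cnt_r)),\qquad
\mathsf u_r^{-1}=\eq(\cnt_r,\scal{1/2}\nx(\cnt_r)),\\
\step=\bigvee_{(q,z,q',e_1,e_2)}q\land z\land\nx(q')\land\mathsf u_1^{e_1}\land\mathsf u_2^{e_2}.
\end{gather*}
Consider the start of a segment whose counters are at most $m$. If the next segment encodes its successor, then $\step>v$. Otherwise,
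\begin{equation}\label{eq:margin}
\step\le v-\mu2^{-m-1},
\end{equation}
because every disjunct contains either a Boolean conjunct of value $0$, or a failed comparison $\eq$ whose first argument is at least $2^{-m-1}$. We let
\[
\psi=\exists\pi\ \ \mathsf{shape}\land\big((\lnot\state\lor\step)\U q_{\mathrm{acc}}\big).
\]

Suppose that the machine accepts. Take the trace that encodes its run and continues with arbitrary segments. The term of the until at the first $q_{\mathrm{acc}}$ is a minimum of finitely many numbers greater than $v$. Hence $\val\psi_\K>v$.

Suppose that the machine does not accept. Traces that violate $\mathsf{shape}$, and terms of the until at positions without $q_{\mathrm{acc}}$, contribute $0\le v-\mu$. Take a trace satisfying $\mathsf{shape}$ and a position $i$ carrying $q_{\mathrm{acc}}$. The longest sequence of initial segments that agrees with the run ends before $i$. Its last segment encodes a configuration \emph{of the run} and is not followed by a successor of that configuration. By~\eqref{eq:margin}, the term at $i$ is at most $v-\mu2^{-m-1}$, where $m$ bounds the counters of this configuration. Hence $\val\psi_\K\le v$. If the machine rejects, its run is finite, so one $m$ serves for all traces and positions. Then $\val\psi_\K\le v-\mu2^{-m-1}<v$.
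\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, item 2]
Proposition~\ref{prop:approx} solves approximate model checking. It also makes $\val\psi_\K<v$ semi-decidable, so exact model checking is in $\Pi^0_1$. By Lemma~\ref{lem:cmp} and Proposition~\ref{prop:machine}, a machine does not accept if and only if $\val\psi_\K\le v$, which gives $\Pi^0_1$-hardness. A promise algorithm would terminate on all these instances, answering yes for accepting machines and no for rejecting ones. It would thus separate the two sets, which is impossible.
\end{proof}

The undecidability of the exact problem for the average is due to~\cite{ABK14,ABK16}. It is asked in~\cite{GMT26} whether it survives the promise. It does, and no additional scalings are needed.

\begin{corollary}
For $\funs=\{\oplus\}$ and $\disc=\{(2^{-j})_j\}$, no terminating algorithm solves promise model checking, even for one quantifier and the threshold $1/2$.
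\end{corollary}
\begin{proof}
Use $\phi\oplus\false$ for $\scal{1/2}\phi$, and let $\cmp(\phi,\phi')=\phi\oplus\lnot(\phi'\oplus(\phi'\oplus\false))$. Its value is $\frac12+\frac s2-\frac{3t}8$, so~\eqref{eq:cmp} holds with $v=1/2$ and $\mu=1/8$. Now apply Proposition~\ref{prop:machine}.
\end{proof}

\subsection{Discontinuous connectives}

For $X\subseteq\N$, let $\mathsf U_1(X)$ say that $X$ has consecutive elements at arbitrarily large distances. We use the following result, which combines~\cite[Theorem~1.3]{BDGPS20} with~\cite{BPT16}.

\begin{proposition}[\cite{BDGPS20,BPT16}]\label{prop:mso}
The monadic second-order theory of $(\N,<)$ extended with the predicate $\mathsf U_1$ is undecidable.
\end{proposition}

Identify a trace of $\K_{\mathrm{all}}$ with the set of positions where $p$ holds. By Example~\ref{ex:tau}, $\mathsf U_1(\pi)$ holds if and only if $\tau_\pi$ has value $0$. The connective $\mathrm{threshold}_{>0}$ therefore defines $\mathsf U_1$ directly. A general discontinuity may be visible only along certain curves. We show that a polynomial curve always suffices, and that formulas can follow such a curve.

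\begin{lemma}\label{lem:curve}
Let $f$ be a discontinuous connective of arity $k$. There are a rational $\delta>0$ and a polynomial map $\gamma\colon\mathbb R\to\mathbb R^k$ with algebraic coefficients such that, for all small $t>0$,
\[
\gamma(t)\in[0,1]^k\qquad\text{and}\qquad|f(\gamma(t))-f(\gamma(0))|>\delta.
\]
\end{lemma}
\begin{proof}
For fixed $\delta$ and a fixed degree, the suitable tuples of coefficients form a semialgebraic set. By (R1), it is enough to find $\gamma$ with real coefficients.

Suppose first that the restriction of $f$ to some line parallel to the $j$-th axis is discontinuous at a point $a$. By (R3), one of its one-sided limits at $a$ differs from $f(a)$. We let $\gamma$ start at $a$ and move along this line towards that side.

Suppose now that $f$ is continuous in each variable separately. Take a point of discontinuity $a$ and a rational $\delta>0$ such that $a$ lies in the closure of
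\[
\Omega=\{x\in[0,1]^k\mid|f(x)-f(a)|>\delta\}.
\]
By (R2), there is a non-zero polynomial $P$, vanishing on the boundary of $[0,1]^k$, such that $f$ is continuous at each point where $P\ne0$. The set $O=\Omega\cap\{P\ne0\}$ is then open in $\mathbb R^k$.

We claim that $O$ is dense in $\Omega$. Given $x\in\Omega$, we perturb its coordinates one after the other. Assume that $x'_1,\dots,x'_{j-1}$ have been chosen so that the current point lies in $\Omega$ and $P(x'_1,\dots,x'_{j-1},X_j,\dots,X_k)$ is a non-zero polynomial. Only finitely many values of $X_j$ make this polynomial vanish identically. By separate continuity, we can choose $x'_j$ outside these values, arbitrarily close to $x_j$, and stay in $\Omega$. After $k$ steps we reach a point of $O$, which proves the claim.

Thus $a$ lies in the closure of $O$. By (R4), there is an analytic semialgebraic curve $\tilde\gamma$ with $\tilde\gamma(0)=a$ and $\tilde\gamma((0,1))\subseteq O$. The distance from $\tilde\gamma(t)$ to $\mathbb R^k\setminus O$ is a positive semialgebraic function of $t\in(0,1)$. By (R3), it is at least $t^L$ for some $L$ and all small $t$. Let $\gamma$ be the Taylor polynomial of $\tilde\gamma$ of degree $L$ at $0$. Then $\gamma(t)-\tilde\gamma(t)=o(t^L)$, so $\gamma(t)\in O$ for all small $t>0$.
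\end{proof}

For $n\in\N$, let $y_n$ be the trace $(\emptyset^n\{p\})^\omega$. A quantifier-free formula $\chi$ of $\Htemp$, with no variable other than $\rho$, \emph{realises} a polynomial $P$ if its value at position $0$ of $y_n$ is $P(2^{-n})$ for every $n$.

\begin{lemma}\label{lem:poly}
Let $P$ be a polynomial with algebraic coefficients such that $P(t)\in[0,1]$ for all small $t\ge0$. For every small enough rational $\kappa>0$, the polynomial $P(\kappa t)$ is realised by a formula whose discounting sequences have the form $\alpha\eta$.
\end{lemma}
\begin{proof}
If $\chi$ realises a polynomial $R(t)$, then $\lnot p_\rho\U_\eta(p_\rho\land\X\chi)$ realises $t\,R(t)$. Indeed, on $y_n$ only the term $j=n$ of~\eqref{eq:until} can be non-zero, and the suffix of $y_n$ from position $n+1$ is $y_n$.

We now use induction on the degree. A constant $b$ is realised by $\scal b\true$. Otherwise, write $P(t)=b+e\,t^mR(t)$ with $m\ge1$, $e\ne0$ and $R(0)=1/2$. The induction hypothesis applies to $R$. With the first paragraph, it gives a formula $\chi$ realising $t^mR(\kappa t)$ for each small $\kappa$. The assumption on $P$ forces $e>0$ if $b=0$ and $e<0$ if $b=1$. Hence $b+e\kappa^m\in[0,1]$ for small $\kappa$, and $\langle b+e\kappa^m\chi\rangle$ realises $P(\kappa t)$.
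\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, item 3]
Let $f\in\funs$ be discontinuous. Take $\gamma$ and $\delta$ from Lemma~\ref{lem:curve}, and let $a=\gamma(0)$. By (R2), the sign of $f(\gamma(t))-f(a)$ is constant for small $t>0$. Replacing $f$ by $\lnot f$ if necessary, we may assume $f(\gamma(t))>f(a)+\delta$ for these $t$. By Lemma~\ref{lem:poly}, there are a common $\kappa>0$ and formulas $\chi_1,\dots,\chi_k$ that realise the coordinates of $\gamma(\kappa t)$. Let
\[
\xi_j=\langle a_j-a_j\tau_\pi\rangle\lor\big(\chi_j\land\langle a_j+(1-a_j)\tau_\pi\rangle\big).
\]
Thus $\xi_j$ clamps the value of $\chi_j$ to the interval $[a_j-a_j\tau_\pi,\ a_j+(1-a_j)\tau_\pi]$.

If $\mathsf U_1(\pi)$ holds, this interval is $\{a_j\}$, so $f(\xi_1,\dots,\xi_k)$ has value $f(a)$ for every $\rho$. Otherwise, the interval is a neighbourhood of $a_j$ in $[0,1]$. For $\rho=y_n$ with $n$ large, $f(\xi_1,\dots,\xi_k)$ then has value $f(\gamma(\kappa2^{-n}))>f(a)+\delta$. Put $w=f(a)+\delta/2\in(0,1)$ and $\Delta=\delta/4$, and define
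\[
\mathsf{bnd}(\pi)=\exists\rho\ \big\langle\tfrac{1-w}2+\tfrac12f(\xi_1,\dots,\xi_k)\big\rangle.
\]
Over $\K_{\mathrm{all}}$, its value is $\frac12-\Delta$ if $\mathsf U_1(\pi)$ holds, and at least $\frac12+\Delta$ otherwise.

Take a sentence of the logic of Proposition~\ref{prop:mso}. As usual, we may assume that it has only set variables and is built with $\lnot$, $\lor$ and $\exists$ from three kinds of atoms: $X\subseteq Y$, ``some $x\in X$ has $x+1\in Y$'', and $\mathsf U_1(X)$. Introduce a trace variable $\pi_X$ for each $X$, and replace these atoms respectively by
\[
\G(p_{\pi_X}\to p_{\pi_Y}),\qquad\F(p_{\pi_X}\land\X p_{\pi_Y}),\qquad\lnot\mathsf{bnd}(\pi_X).
\]
Read $\lnot$, $\lor$ and $\exists$ as $x\mapsto1-x$, maximum and supremum over $\mathbb T(\K_{\mathrm{all}})$. By induction, a true subformula gets a value at least $\frac12+\Delta$, and a false one a value at most $\frac12-\Delta$.

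In the resulting expression, quantifiers occur only under $\lnot$, $\lor$ and other quantifiers. Negation exchanges suprema and infima, and taking the maximum with a fixed number commutes with both. After renaming variables, we can therefore move all quantifiers to the front without changing the value. This gives a closed formula of $\HFD$. Its approximate model checking on $\K_{\mathrm{all}}$, with threshold $1/2$ and precision $\Delta$, decides the original sentence. Proposition~\ref{prop:mso} concludes the proof.
\end{proof}

Promise problems are often understood more liberally, with no termination requirement when the promise fails. Our results settle this reading too.

\begin{corollary}\label{cor:partial}
Let $\funs$ be a finite set of semialgebraic connectives. All its members are continuous if and only if, for every $\disc$, some procedure terminates and compares $\val\psi_\K$ with $v$ correctly on all inputs with $\val\psi_\K\ne v$.
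\end{corollary}
\begin{proof}
If the connectives are continuous, refine the approximation of Proposition~\ref{prop:approx} until it separates the value from $v$. Otherwise, all instances built in the previous proof satisfy the promise, so such a procedure would contradict Proposition~\ref{prop:mso}.
\end{proof}

\section{Conclusion}

The promise in the model checking theorem of~\cite{GMT26} is unnecessary. With computable discounting sequences, the value of every $\Htemp$ formula is computable, and this remains true after adding axial connectives. No other semialgebraic connective can be added while keeping exact or promise model checking decidable for all such sequences. For approximation, the limit is continuity.

Some questions remain. We compute the value by enumeration, and we give no complexity bound in the size of the formula. Such a bound depends on the discounting sequences, and the geometric ones are the natural case to study. Our lower bounds choose $\disc$ according to $\funs$, so they do not classify the connectives for one fixed sequence such as $(1/(j+1))_j$. Finally, the reduction for discontinuous connectives uses quantifier alternation. It does not tell which quantifier prefixes remain decidable in the presence of threshold connectives.

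\end{document}
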